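# One Score for Every Dimension: Target-dependent Membership Leakage of Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed-target Membership Inference (MI) game, an adversary sees the empirical mean of $n$ points of $\mathbb R^d$ and guesses whether a given target was among them. Azize and Basu (2025) derived the limiting power of the optimal attack for independent coordinates and $d$ proportional to $n$, and left dependent coordinates open. We solve the game for every distribution that satisfies a Poincaré inequality. For all $n$, all $d$ and all targets, the optimal trade-off function is Gaussian up to an error $C/\sqrt n$, where $C$ depends only on the Poincaré constant. This rate is optimal. The leakage score is the squared Mahalanobis distance of the target divided by $n$, plus $d/(2n^2)$. No density and no added noise are required. For independent coordinates with a smooth component, we also lower the moment requirement from $4+\delta$ to $2+\delta$.

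## 1 INTRODUCTION

A published average can reveal who contributed to it (Homer et al., 2008; Sankararaman et al., 2009; Dwork et al., 2015), and some contributors are more exposed than others. Azize and Basu (2025, Theorem 3.1) quantify this difference. For a population with mean $\mu$ and covariance $\Sigma$, they identify the game against a target $z^\star$, in the limit, with testing $\mathcal N(0,1)$ against $\mathcal N(\sqrt{m^\star},1)$, where
$$m^\star=\lim \tfrac1n\|z^\star-\mu\|^2_{\Sigma^{-1}}.$$

Their proof expands the Likelihood Ratio (LR) one coordinate at a time. It needs independent coordinates and a fixed ratio $d/n$, and it gives no error bound. The authors expect the conclusion to survive dependence, as their application to gradients requires, and leave this for future work.

Other analyses allow a full covariance matrix, but assume Gaussian data (Michel et al., 2026) or replace the law of the mean by a Gaussian (Leemann et al., 2023). That replacement is problematic because typical targets start to leak when $d$ is of order $n$, and this is where the mean stops being Gaussian in total variation. This leaves two questions.

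> *Does the Mahalanobis distance govern the optimal attack on dependent, non-Gaussian data?*
>
> *How accurate is this description for finite $n$, and in which dimensions does it hold?*

**Our contributions** are the following.

1. *Dependent data in every dimension.* Under a Poincaré inequality alone, we determine the leakage and the trade-off function up to $C/\sqrt n$, uniformly in $d$ and $z^\star$ (Theorem 3.1).
2. *Sharpness.* The rate cannot be improved. In this class, the formula of Azize and Basu is valid precisely when $d=o(n^2)$.
3. *Heavy tails and sub-sampling.* For independent coordinates with a smooth component and $q\in(2,4]$ moments, their formula holds whenever $d=o(n^{q/2})$ (Theorem 4.1). We also determine the effect of sub-sampling (Corollary 4.2).

**Table 1: Leakage of the empirical mean, with $K=\|z^\star-\mu\|^2_{\Sigma^{-1}}$.**

| RESULT | DATA | DIMENSION | SCORE | ERROR |
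|---|---|---|---|---|
| Azize and Basu | product, $4+\delta$ moments | $d=\tau n$ | $K/n$ | $o(1)$ |
| Theorem 3.1 | dependent, Poincaré | any | $K/n+d/(2n^2)$ | $O(n^{-1/2})$ |
| Theorem 4.1 | product, $q>2$ moments, smooth component | $d=o(n^{q/2})$ | $K/n$ | explicit rate |

## 2 MEMBERSHIP INFERENCE GAMES

### 2.1 Fixed-target MI Game

We use the game of Ye et al. (2022) and Azize and Basu (2025). Under $H_0$, the dataset consists of $n$ independent draws from $\mathcal D$. Under $H_1$, one of them is replaced by $z^\star$. The adversary knows $\mathcal D$ and $z^\star$, and observes the exact empirical mean $\hat\mu_n$.

### 2.2 Performance Metrics

Let $\mathrm{Pow}^\star_n(\alpha)$ be the largest power of a randomised test with Type-I error at most $\alpha$. Let $\mathrm{Pow}_n(s,\alpha)$ be the same quantity for tests that threshold a score $s$, with ties broken at random. The *leakage* $\xi_n=\max_\alpha(\mathrm{Pow}_n^\star(\alpha)-\alpha)$ is the optimal advantage. It equals the total variation (TV) distance between the two laws of $\hat\mu_n$.

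### 2.3 Gaussian Games

Let $\Phi$ be the standard normal distribution function. The optimal power for $\mathcal N(0,1)$ against $\mathcal N(\sqrt m,1)$ is
$$\Psi_m(\alpha)=\Phi\big(\Phi^{-1}(\alpha)+\sqrt m\big).$$
We set $\Psi_m(\alpha)=0$ for $\alpha\le0$ and $\Psi_m(\alpha)=1$ for $\alpha\ge1$.

**Definition 2.1.** The game is *$(m,\varepsilon)$-Gaussian with score $s$* if, for every $\alpha\in[0,1]$,
$$\Psi_m(\alpha-\varepsilon)-\varepsilon\le \mathrm{Pow}_n(s,\alpha)\le \mathrm{Pow}^\star_n(\alpha)\le\Psi_m(\alpha+\varepsilon)+\varepsilon .$$

Subtracting $\alpha$ and maximising then gives $|\xi_n-(2\Phi(\sqrt m/2)-1)|\le2\varepsilon$.

## 3 TARGET-DEPENDENT LEAKAGE OF DEPENDENT DATA

**Assumption on the data-generating distribution.** Let $Z\sim\mathcal D$ have mean $\mu$ and invertible covariance $\Sigma$. We assume that, for every smooth $f$ with $f(Z)\in L^2$,
$$\operatorname{Var}f(Z)\le\kappa\,\mathbb E\big[\nabla f(Z)^T\Sigma\,\nabla f(Z)\big].\tag{P}$$
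This Poincaré inequality is affine invariant. It does not require a density: for $d\ge2$, the uniform law on a sphere satisfies it with $\kappa=2$.

**Main result.** Define the leakage scores
$$m_n^\star=\frac1n\|z^\star-\mu\|^2_{\Sigma^{-1}},\qquad m_n=m_n^\star+\frac d{2n^2},$$
and the attack score
$$\Lambda_n=(z^\star-\mu)^T\Sigma^{-1}(\hat\mu_n-\mu)-\frac12\Big(\|\hat\mu_n-\mu\|^2_{\Sigma^{-1}}-\frac dn\Big)-\frac{m_n}2 .$$

**Theorem 3.1 (Leakage of the empirical mean in every dimension).** *There is a constant $C_\kappa$, depending only on $\kappa$, such that the following holds. For all $n\ge2$, $d\ge1$, $z^\star\in\mathbb R^d$ and all $\mathcal D$ satisfying (P), the game is $(m_n,C_\kappa/\sqrt n)$-Gaussian with score $\Lambda_n$. In particular,*
$$\Big|\xi_n-\Phi\Big(\frac{\sqrt{m_n}}2\Big)+\Phi\Big(-\frac{\sqrt{m_n}}2\Big)\Big|\le\frac{2C_\kappa}{\sqrt n}.$$

*Proof sketch.* We join the hypotheses by a path that fades one sample out and the target in. The Poincaré inequality shows that the remaining samples smooth every bounded test function at scale $\sqrt n$. Using this, we identify the derivative of the law along the path with an explicit quadratic polynomial, up to a small error. Integration along the path gives the LR, and Stein's method gives its distribution. A martingale argument removes a small auxiliary noise. The full proof is in Appendix B.

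**Log-concave data.** Recent preprints prove the Kannan–Lovász–Simonovits conjecture: every isotropic log-concave measure, in any dimension, has Poincaré constant bounded by a universal constant (Bizeul et al., 2026, Theorem 1.1; Song and Zhang, 2026). With that result, Theorem 3.1 holds with one universal constant for all log-concave distributions, including the uniform law on any convex body. Our proofs do not use it.

**The threshold $d\asymp n^2$.** Suppose $m_n^\star\to m^\star<\infty$. By Theorem 3.1, the leakage tends to $2\Phi(\sqrt{m^\star}/2)-1$ if and only if $d/n^2\to0$. The extra term arises because fixing one record lowers the variance of the mean in all $d$ directions. When $d\gg n^2$, even the target $z^\star=\mu$ is identified with probability tending to one.

**Optimality of the rate.** Take $d=1$, the centred unit exponential law (for which $\kappa=4$), and $z^\star=\sqrt n$. Then $m_n=1+O(n^{-2})$. By the one-term Edgeworth expansion, the standardised sum has distribution function
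$$\Phi(x)-\frac{(x^2-1)\Phi'(x)}{3\sqrt n}+o(n^{-1/2}).$$
The test $n\hat\mu_n>-1/3$ therefore has Type-I error $1/2+o(n^{-1/2})$ and power $\Phi(1)+\Phi'(1)/(3\sqrt n)+o(n^{-1/2})$. So Definition 2.1 fails for $\varepsilon=o(n^{-1/2})$.

**Connection to Azize and Basu (2025).** Under (P), Theorem 3.1 confirms their prediction for dependent coordinates. Their covariance attack uses the linear part of $\Lambda_n$.

Some regularity beyond moments is needed even for independent coordinates, and their proof uses it implicitly through densities. To see this, let the coordinates be uniform on $\{0,1,\sqrt2\}$, with $z^\star=(1,\dots,1)$ and $d=\tau n$. Then $m^\star<\tau/9$. However, the exact mean reveals the number of entries equal to $1$. This count is $\mathrm{Bin}(nd,1/3)$ under $H_0$ and $d+\mathrm{Bin}((n-1)d,1/3)$ under $H_1$. Thresholding it gives the larger limiting power $\Psi_{2\tau}$.

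**Connection to Leemann et al. (2023).** Up to an additive constant, $\Lambda_n=-\frac12\|\hat\mu_n-z^\star\|^2_{\Sigma^{-1}}$, which is the statistic of their GLiR attack. Their Corollary 5.1, obtained by treating the mean as Gaussian, gives a parameter equal to $\sqrt{m_n}(1+O(1/n))$ in the noiseless case. The statistic and the Gaussian formula are thus theirs. Our contribution is the proof that, under (P), this performance is attained and no other attack exceeds it, up to the stated error.

**Connection to high-dimensional central limit theorems.** Under (P), Maitre (2026) bounds the relative entropy of the normalised sum, with respect to the Gaussian, by $2\kappa/(n-1+2\kappa)$ times that of one sample. When the latter is of order $d$, this bound vanishes only for $d=o(n)$.

No Gaussian approximation of the whole vector can cover our range. For independent exponential coordinates, let $W_j$ be the standardised coordinate sums. Then $\sum_j(W_j^3-3W_j)$ has mean $2d/\sqrt n$ and variance $O(d)$. Hence the TV distance to the Gaussian with the same mean and covariance tends to one when $d/n\to\infty$.

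## 4 IMPACT OF HEAVY TAILS & SUB-SAMPLING

**I. Heavy tails.** Condition (P) forces exponential tails. For independent coordinates it can be replaced by a moment bound and a smoothness condition.

**Theorem 4.1 (Leakage with $q>2$ moments).** *Let $q\in(2,4]$, $B\ge1$ and $r=\min(q-2,1)$. Let $\mathcal D$ be a product distribution. Suppose that each standardised coordinate $X$ satisfies:*

- *$\mathbb E|X|^q\le B$;*
- *for some $k\le B$, the law of a sum of $k$ independent copies of $X$ dominates $B^{-1}$ times Lebesgue measure on an interval of length $1/B$.*

*Then, for every target, the game is $(m_n^\star,\varepsilon)$-Gaussian with score $(z^\star-\mu)^T\Sigma^{-1}(\hat\mu_n-\mu)-m_n^\star/2$, where*
$$\varepsilon=C_{q,B}\Big(n^{-r/6}+\sqrt{d/n^{q/2}}\Big).$$

The second condition holds for some $B$ if, for example, the standardised marginals come from a finite set of laws with non-zero absolutely continuous parts. So $2+\delta$ moments suffice for $d=\tau n$, and four moments suffice for all $d=o(n^2)$.

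**II. Sub-sampling.** Suppose the mechanism averages $k=\rho n\ge2$ rows chosen uniformly without replacement.

**Corollary 4.2 (Leakage under sub-sampling).** *Under (P), the leakage is within $2\rho C_\kappa/\sqrt k$ of $\rho\,(2\Phi(\sqrt{m_k}/2)-1)$.*

*Proof.* Let $P_k,Q_k$ be the output laws in the game with $k$ samples. As in the usual amplification argument (Dong et al., 2022), the sub-sampled laws are $P_k$ and $(1-\rho)P_k+\rho Q_k$. Their TV distance is $\rho\,\xi_k$, and Theorem 3.1 applies. ∎

This differs from the value $2\Phi(\sqrt{\rho m^\star}/2)-1$ in Azize and Basu (2025, Theorem 4.2), which can exceed the upper bound $\rho$. Their computation multiplies coordinate-wise mixtures, and so describes a mechanism that draws a fresh sub-sample for each coordinate.

## 5 CONCLUSION & FUTURE WORK

Under a Poincaré inequality, the single number $m_n$ describes the fixed-target game for the empirical mean in every dimension, at the optimal rate. We have not made $C_\kappa$ explicit. The error is additive, so it does not resolve Type-I errors far below $n^{-1/2}$. Relative error bounds in that range, and an analogue for lattice data, are natural next steps.

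## A OUTLINE OF THE APPENDIX

Appendix B.1 fixes notation, and B.2 gives a criterion for a game to be Gaussian. Appendix B.3 verifies the criterion under (P), using three technical lemmas proved in B.4. Theorems 3.1 and 4.1 are proved in B.5 and B.6.

## B MISSING PROOFS

### B.1 Notation and Background

Put $X=\Sigma^{-1/2}(Z-\mu)$ and $z=\Sigma^{-1/2}(z^\star-\mu)$. Let $X_1,X_2,\dots$ be further independent copies of $X$, let $S_M=X_1+\dots+X_M$, and let $G$ be an independent standard Gaussian vector. Set $N=n-1$ and $\sigma=n^{-4}$.

The adversary equivalently observes $y=n\Sigma^{-1/2}(\hat\mu_n-\mu)$. Its law is $P=\mathcal L(S_N+X)$ under $H_0$ and $Q=\mathcal L(S_N+z)$ under $H_1$.

We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of a vector or tensor, $\|V\|=\sup_x|V(x)|$, and $\|\cdot\|_p$ for $L^p$ norms. For a random vector, $\operatorname{Var}V=\mathbb E|V-\mathbb EV|^2$. The density of $\mathcal N(0,sI)$ is $\gamma_s$. A *test function* is smooth and bounded, with all derivatives bounded.

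In B.3–B.5, the constants $C$ and $n_0$, and those implicit in $O(\cdot)$, depend only on $\kappa$. We use two standard facts.

**(F1)** A Poincaré inequality implies finite moments of all orders and applies componentwise to vector-valued functions. Poincaré constants are subadditive under independent sums. If $Y$ has Poincaré constant $K$, then $\operatorname{Var}|Y|^2\le4K\,\mathbb E|Y|^2$. Under (P), Cauchy–Schwarz gives $|\mathbb E\langle X,V(X)\rangle|\le\sqrt{\kappa d}\,\|\nabla V\|$.

**(F2)** Stein's bound (Chen et al., 2011, Chapter 2) states that
$$\mathrm{TV}(W,\mathcal N(0,1))\le\sup_\phi|\mathbb E[\phi'(W)-W\phi(W)]|,$$
where $\phi$ ranges over smooth functions with $\|\phi\|,\|\phi'\|\le2$.

### B.2 From a Path to the Likelihood Ratio

**Lemma B.1.** *Let $T:\mathbb R^d\to\mathbb R$ be smooth and $m,\delta>0$. Let $(Y_t)_{t\in[0,1]}$ be an absolutely continuous random path with $\int_0^1\mathbb E|\dot Y_t|\,dt<\infty$. Put $W_t=(T(Y_t)-tm)/\sqrt m$. Assume:*

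*(i) $\mathrm{TV}(P,Y_0)\le\delta$ and $\mathrm{TV}(Q,Y_1)\le\delta$;*

*(ii) for all $t\in(0,1)$ and $h\in C_c^\infty$,*
$$\big|\mathbb E\langle\dot Y_t,\nabla h(Y_t)\rangle-\mathbb E[(T(Y_t)-tm)h(Y_t)]\big|\le\delta\sqrt m\,\|h\|;$$

*(iii) $\mathrm{TV}(W_t,\mathcal N(0,1))\le\delta$ for $t=0,1$.*

*Then the game is $(m,10\delta)$-Gaussian with score $\Lambda=T-m/2$.*

*Proof.* **Step 1: Integrating along the path.** Define
$$\omega_t=\frac{\exp\big((1-t)\Lambda-t(1-t)m/2\big)}{1+e^\Lambda}.$$
Then $\partial_t\omega_t=-(T-tm)\omega_t$ and $0\le\omega_t\le e^{-t(1-t)m/2}$. Take $g\in C_c^\infty$ with $\|g\|\le1$. Differentiating $\mathbb E(g\omega_t)(Y_t)$ and applying (ii) with $h=g\omega_t$ gives
$$|\mathbb E(g\omega_1)(Y_1)-\mathbb E(g\omega_0)(Y_0)|\le\delta\sqrt m\int_0^1e^{-t(1-t)m/2}dt\le\delta\sqrt m\min(1,8/m)\le3\delta .$$
Write $P_t=\mathcal L(Y_t)$. The signed measure $\pi=\omega_1P_1-\omega_0P_0$ thus has $|\pi|(\mathbb R^d)\le3\delta$.

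Since $\omega_0+\omega_1=1$, the positive measures
$$P'=\omega_1(P_0+P_1)=P_0+\pi,\qquad Q'=\omega_0(P_0+P_1)=P_1-\pi$$
satisfy $dQ'=e^\Lambda dP'$. By (i), every test $\psi$ has $|P\psi-P'\psi|\le4\delta$ and $|Q\psi-Q'\psi|\le4\delta$.

**Step 2: Comparing tests.** For $\beta\in(0,1)$, let
$$\psi_\beta=\mathbf 1\{\Lambda>-m/2+\sqrt m\,\Phi^{-1}(1-\beta)\}.$$
By (i) and (iii), $|P\psi_\beta-\beta|\le2\delta$ and $|Q\psi_\beta-\Psi_m(\beta)|\le2\delta$. Taking $\beta=\alpha-10\delta$ proves the lower bound.

For the upper bound, let $P\psi\le\alpha$ and take $\beta=\alpha+10\delta$. Then $P'\psi\le\alpha+4\delta\le P'\psi_\beta$. The Neyman–Pearson lemma for the finite measures $P',Q'$ gives $Q'\psi\le Q'\psi_\beta$. Hence $Q\psi\le\Psi_m(\beta)+10\delta$.

Each bound is trivial when the chosen $\beta$ lies outside $(0,1)$. ∎

### B.3 Distribution of the LR Score Under (P)

In B.3–B.5 we take
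$$m=\frac{|z|^2}n+\frac d{2n^2},\qquad T(y)=\frac{\langle z,y\rangle}n-\frac{|y|^2-nd}{2n^2},$$
so that $m=m_n$ and $T-m/2=\Lambda_n$. Write $S=S_N$ and $a=\sqrt{1-t}$, and define the path
$$Y_t=S+w,\qquad w=tz+aX+\sigma G .$$

**Lemma B.2.** *Assume (P), $n\ge n_0$ and $m\le\sqrt n$. Then (i) and (ii) hold with $\delta=C/\sqrt n$, and $\|T(Y_t)-tm\|_2\le C\sqrt m$. If also $m\ge1/n$, then (iii) holds with $\delta=C/\sqrt n$.*

*Proof.* **Step 1: The endpoints.** We have $d\le2n^2m\le2n^{5/2}$. By Lemma B.4(a), Lemma B.5 applies to $\mathcal L(S)$ with $A=3$ and with $\eta$ exponentially small in $n$. It gives $\mathrm{TV}(S,S+\sigma G)\le Cn^{-3/4}$. Adding $X$ or $z$ cannot increase this distance, so (i) holds.

**Step 2: Approximate integration by parts.** Fix $t\in[0,1]$ and a test function $h$ with $\|h\|\le1$. Inside expectations, $h$ and its derivatives are evaluated at $Y_t$ unless an argument is shown. Let
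$$F_0(x)=\mathbb Eh(x+S+tz+\sigma G),\qquad F_i(x)=\mathbb Eh(x+X_{i+1}+\dots+X_N+w)\quad(i=1,2).$$
Each is an average of translates of the function $H$ in Lemma B.4(b). Therefore
$$\|\nabla^jF_i\|\le Cn^{-j/2}\qquad(j=1,2,3).\tag{1}$$

*The linear term.* By exchangeability, $\mathbb E[Sh]/N=\mathbb E[X_1F_1(X_1)]$. Lemma B.3 and (1) give
$$\big|\mathbb E\nabla h-\mathbb E[Sh]/N\big|\le C/n.\tag{2}$$

*The fading sample.* Let $F$ be a test function and $b\in(0,1]$. Apply Lemma B.3 to $x\mapsto b^{-1}\partial_iF(bx)$, keep the $i$-th coordinate, and sum over $i$ using Cauchy–Schwarz. This yields
$$\big|b^{-1}\mathbb E\langle X,\nabla F(bX)\rangle-\mathbb E\Delta F(bX)\big|\le\kappa\sqrt d\,\|\nabla^3F\|.$$
Use this for $(F_0,a)$ and for $(F_1,1)$. In both cases the Laplacian term is $\mathbb E\Delta h$. With
$$I:=\mathbb E\langle S,\nabla h\rangle/N=\mathbb E\langle X_1,\nabla F_1(X_1)\rangle,$$
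we obtain, for $t<1$,
$$a^{-1}\mathbb E\langle X,\nabla h\rangle=I+O(\sqrt d\,n^{-3/2}).\tag{3}$$

*The quadratic term.* Exchangeability gives
$$\frac{\mathbb E[(|S|^2-Nd)h]}{N^2}=\frac1N\mathbb E[(|X_1|^2-d)F_1(X_1)]+\Big(1-\frac1N\Big)\mathbb E[\langle X_1,X_2\rangle F_2(X_1+X_2)].$$
The first expectation on the right is a covariance. By (F1) and (1), its absolute value is at most $2\kappa\sqrt d\,\|\nabla F_1\|=O(\sqrt{d/n})$.

For the second, let $V(y)=D(F_2(\cdot+y))$, with $D$ as in Lemma B.3. Conditioning on $X_2$ shows that this expectation equals $I+\mathbb E\langle X_2,V(X_2)\rangle$. Since $\partial_iV(y)=D(\partial_iF_2(\cdot+y))$, Lemma B.3 gives $\|\nabla V\|\le\kappa\|\nabla^3F_2\|$. Hence, by (F1) and (1),
$$\mathbb E\langle X_2,V(X_2)\rangle=O(\sqrt d\,n^{-3/2}),\qquad |I|\le\sqrt{\kappa d}\,\|\nabla^2F_1\|=O(\sqrt d/n).$$
It follows that
$$\mathbb E[(|S|^2-Nd)h]/N^2=I+O(\sqrt d\,n^{-3/2}).\tag{4}$$

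**Step 3: Identifying the score.** Let
$$U=\frac{\langle z,S\rangle}N-\frac{|S|^2-Nd}{2N^2}.$$
Since $\mathbb E|w|^2=t^2|z|^2+(1-t)d+\sigma^2d$, direct expansion gives
$$\begin{aligned}T(Y_t)-tm-U={}&\Big(\frac1n-\frac1N\Big)\langle z,S\rangle+\Big(\frac1{2N^2}-\frac1{2n^2}\Big)(|S|^2-Nd)+\frac{\langle z,w-tz\rangle}n\\&-\frac{\langle S,w\rangle}{n^2}-\frac{|w|^2-\mathbb E|w|^2}{2n^2}-\frac{t^2|z|^2+\sigma^2d}{2n^2}.\end{aligned}$$
We have $|z|^2\le nm$, $d\le2n^2m$ and $\mathbb E|w|^2\le5n^2m$. The vectors $S$ and $w$ are independent, with Poincaré constants at most $N\kappa$ and $\kappa+1$. Thus
$$\begin{gathered}\|\langle z,S\rangle\|_2\le n\sqrt m,\qquad \big\||S|^2-Nd\big\|_2\le Cn^2\sqrt m,\qquad\|\langle z,w-tz\rangle\|_2\le\sqrt{2nm},\\ \|\langle S,w\rangle\|_2\le Cn^{3/2}\sqrt m,\qquad\big\||w|^2-\mathbb E|w|^2\big\|_2\le Cn\sqrt m.\end{gathered}\tag{5}$$
The last term of the expansion is $O(m/n)$, and $m\le\sqrt n$. Therefore
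$$\|T(Y_t)-tm-U\|_2\le C\sqrt{m/n},\qquad\|U\|_2\le C\sqrt m.$$
This proves the $L^2$ claim. Together with (2) and (4), it gives, for all $t\in[0,1]$,
$$\mathbb E\Big\langle z-\frac S{2N},\nabla h\Big\rangle=\mathbb E[(T(Y_t)-tm)h]+O(\sqrt{m/n}).\tag{6}$$
Since $\dot Y_t=z-X/(2a)$, equations (3) and (6) prove (ii).

**Step 4: Concluding with Stein's method.** Take $\phi$ as in (F2) and $h=\phi((T-tm)/\sqrt m)$. This function is bounded by $2$ and its gradient grows at most linearly. So (6) extends to it by smooth cut-offs and dominated convergence. We get
$$\mathbb E[W_t\phi(W_t)]=\mathbb E[\phi'(W_t)\Gamma/m]+O(n^{-1/2}),\qquad\Gamma=\Big\langle z-\frac S{2N},\frac zn-\frac{Y_t}{n^2}\Big\rangle .$$
Moreover,
$$\Gamma-m=-\frac{\langle z,Y_t\rangle}{n^2}-\frac{\langle z,S\rangle}{2Nn}+\frac{|S|^2-Nd+\langle S,w\rangle}{2Nn^2}.$$
By (5), $\mathbb E|\Gamma-m|\le C(m+\sqrt m)/n$. For $m\ge1/n$ this is $O(m/\sqrt n)$, and (F2) gives (iii). ∎

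### B.4 The Three Technical Lemmas Used in the Proof of Lemma B.2

The first lemma is a dual form of the Stein kernel bound of Courtade et al. (2019).

**Lemma B.3 (One sample).** *Assume (P). For a test function $F$, let $D(F)=\mathbb E[XF(X)]-\mathbb E\nabla F(X)$. Then*
$$|D(F)|^2\le\kappa\operatorname{Var}\nabla F(X)\le\kappa^2\,\mathbb E|\nabla^2F(X)|^2.$$

*Proof.* Let $\tilde F(x)=F(x)-\langle\mathbb E\nabla F(X),x\rangle$, so that $D(F)=\mathbb E[X\tilde F(X)]$. The coordinates of $X$ are centred and orthonormal, so Bessel's inequality gives $|D(F)|^2\le\operatorname{Var}\tilde F(X)$. Now apply (P) twice. ∎

The second lemma uses the projection onto additive functions, as in Johnson and Barron (2004). Part (b) uses the Gaussian averaging behind the little Grothendieck inequality.

**Lemma B.4 (Smoothing by the other samples).** *Assume (P), let $k=\lceil4\kappa\rceil$, and let $h$ be a test function.*

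*(a) For $M\ge1$, $\ |\mathbb E\nabla h(S_M)|\le3M^{-1/2}\|h\|+2^{-\lfloor M/(2k)\rfloor}\|\nabla h\|$.*

*(b) For $n\ge n_0$, the function $H(x)=\mathbb Eh(x+S_{n-3}+\sigma G)$ satisfies $\|\nabla^jH\|\le Cn^{-j/2}\|h\|$ for $j=1,2,3$.*

*Proof.* (a) Put $g_M=\sup_x|\mathbb E\nabla h(x+S_M)|\le\|\nabla h\|$. Fix $x$ and $M\ge k$, and let
$$F(y)=\mathbb Eh(x+y+S_{M-1}),\qquad V(y)=\mathbb E\nabla h(x+y+S_{M-k}).$$
For $i\le k$ we have $\nabla F(X_i)=\mathbb E[V(S_k)\mid X_i]$. After centring, these are projections onto orthogonal subspaces. Hence
$$k\operatorname{Var}\nabla F(X)\le\operatorname{Var}V(S_k)\le g_{M-k}^2,$$
and Lemma B.3 gives $|D(F)|\le g_{M-k}/2$.

By exchangeability and Bessel's inequality,
$$|\mathbb E[XF(X)]|=|\mathbb E[S_Mh(x+S_M)]|/M\le M^{-1/2}\|h\|.$$
Therefore $g_M\le M^{-1/2}\|h\|+g_{M-k}/2$. Iterate this $\lfloor M/(2k)\rfloor$ times. All indices remain at least $M/2$, and $2\sqrt2<3$.

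(b) Write $S_{n-3}+\sigma G$, in law, as a sum of three independent blocks. Each block has at least $n/4$ samples and Gaussian noise of variance $\sigma^2/3$. Let $p$ be the density of one block.

Apply (a) to $f*\gamma_{\sigma^2/3}$ with $\|f\|\le1$. The gradient of this function is bounded by $\sqrt3/\sigma$. By duality, for $n\ge n_0$,
$$\int|\langle\theta,\nabla p\rangle|\le7n^{-1/2}|\theta|\qquad(\theta\in\mathbb R^d).$$
Let $V$ be bounded with values in $\mathbb R^l$, let $A\in\mathbb R^{l\times d}$ have $|A|=1$, and let $G'$ be standard Gaussian in $\mathbb R^l$. Then
$$\langle A,\nabla(V*p)(x)\rangle\le\|V\|\int|A\nabla p|=\|V\|\sqrt{\pi/2}\;\mathbb E\int|\langle A^TG',\nabla p\rangle|\le9n^{-1/2}\|V\|.$$
So $\|\nabla(V*p)\|\le9n^{-1/2}\|V\|$, whatever $l$ is. Use one block for each derivative. Convolution with an unused block does not increase the norm. ∎

The third lemma removes the auxiliary noise. Combining a weak-type estimate with positivity is an idea from De Philippis and Rindler (2016), made quantitative by Bate and Weigt (2025). We use a stopping argument in the style of Burkholder (1966) to keep the dependence on $d$ polynomial.

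**Lemma B.5 (Removing the noise).** *Let $\nu$ be a probability measure and $A,\eta>0$. Suppose $|\int\nabla h\,d\nu|\le A\|h\|+\eta\|\nabla h\|$ for all test functions $h$. Then*
$$\mathrm{TV}(\nu,\nu*\gamma_{\sigma^2})\le4\sqrt\vartheta,\qquad\text{where }\vartheta=d\sigma A+d^{3/2}\eta .$$

*Proof.* **Step 1: Decomposing the gradient.** Apply the Hahn–Banach theorem to the space of pairs $(h,\nabla h)$ with $h\in C_c^\infty$, and then the Riesz representation theorem. For each $i$ this gives a signed measure $\alpha_i$ and a vector measure $\beta_i$, of total variation norms at most $A$ and $\eta$, such that $\partial_i\nu=\alpha_i+\operatorname{div}\beta_i$.

Put $u_s=\nu*\gamma_s$, $a_s=(\alpha_i*\gamma_s)_i$ and $b_s=(\beta_i*\gamma_s)_i$. Then
$$|\nabla u_s|^2\le2|a_s|^2+2d\,|\nabla b_s|^2.\tag{7}$$

**Step 2: Stopping the heat martingales.** Fix $s_0\in(0,\sigma^2)$ and $x\in\mathbb R^d$. Let $t_1=\sigma^2-s_0$ and let $(B_t)$ be a standard Brownian motion. On $[0,t_1]$, the processes
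$$M_t=u_{\sigma^2-t}(x+B_t),\qquad L_t=\big(\sigma a_{\sigma^2-t},\sqrt d\,b_{\sigma^2-t}\big)(x+B_t)$$
are bounded continuous martingales, and $M\ge0$. The function $\ell(x)=\mathbb E|L_{t_1}|$ satisfies $\int\ell\le\vartheta$.

For $\lambda>0$, let $\zeta$ be the first time that $|L_t|\ge\lambda$, capped at $t_1$. Doob's inequality gives $\Pr(\zeta<t_1)\le\ell(x)/\lambda$. Before $\zeta$, we have $|a_{\sigma^2-t}(x+B_t)|\le\lambda/\sigma$. By Itô's isometry and (7),
$$\mathbb E(M_\zeta-M_0)^2\le2\lambda^2+2\,\mathbb E\big(|L_\zeta|^2-|L_0|^2\big)\le4\lambda^2.$$
The last step holds because either $\zeta=0$ or $|L_\zeta|\le\lambda$.

Positivity of $M$ now gives
$$\mathbb E(M_0-M_{t_1})_+\le M_0\,\ell(x)/\lambda+2\lambda.$$
Optimise over $\lambda$ and use $\mathbb EM_{t_1}=M_0$ to obtain
$$\mathbb E|M_{t_1}-M_0|\le6\sqrt{u_{\sigma^2}(x)\,\ell(x)} .$$
By Cauchy–Schwarz, the integral of this over $x$ is at most $6\sqrt\vartheta$.

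**Step 3: Undoing the shift.** Applying the hypothesis to $h*\gamma_{\sigma^2}$ gives $\|\partial_\theta u_{\sigma^2}\|_1\le A+\eta/\sigma$ for unit vectors $\theta$. Thus
$$\mathbb E\|u_{\sigma^2}(\cdot+B_{t_1})-u_{\sigma^2}\|_1\le\sqrt d\,(\sigma A+\eta)\le\vartheta.$$
With Step 2, this yields $\|u_{s_0}-u_{\sigma^2}\|_1\le6\sqrt\vartheta+\vartheta$. Let $s_0\to0$. Since TV is weakly lower semicontinuous, $\mathrm{TV}(\nu,\nu*\gamma_{\sigma^2})\le3\sqrt\vartheta+\vartheta/2$. This proves the claim for $\vartheta\le1$, and the claim is trivial otherwise. ∎

### B.5 Proof of Theorem 3.1

By enlarging $C_\kappa$, we may assume $n\ge n_0$.

**Case 1: $1/n\le m\le\sqrt n$.** Combine Lemmas B.1 and B.2.

**Case 2: $m<1/n$.** Integrate (ii) over $t$, and use (i) and the $L^2$ bound of Lemma B.2. This gives $\mathrm{TV}(P,Q)\le C/\sqrt n$. So both $\mathrm{Pow}_n(\Lambda_n,\alpha)$ and $\mathrm{Pow}^\star_n(\alpha)$ are within $C/\sqrt n$ of $\alpha$. Since $\alpha\le\Psi_m(\alpha)\le\alpha+\sqrt m$ on $[0,1]$, the claim follows.

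**Case 3: $m>\sqrt n$.** We have $\mathbb E_PT=0$ and $\mathbb E_QT=m-|z|^2/(2n^2)\ge3m/4$. Both laws have Poincaré constant at most $n\kappa$, and under both
$$\mathbb E|\nabla T|^2\le|z|^2/n^2+d/n^3.$$
Hence $\operatorname{Var}T\le2\kappa m$ under both. By Chebyshev's inequality, both errors of the test $\Lambda_n>0$ are at most $32\kappa/m\le\varepsilon:=32\kappa/\sqrt n$. This gives the lower bound in Definition 2.1.

Finally, $\Phi(-\sqrt m/2)\le4/m\le\varepsilon$ implies $\Psi_m(\varepsilon)\ge1-\varepsilon$, which gives the upper bound. ∎

### B.6 Effect of Heavy Tails, Proof of Theorem 4.1

Constants now depend only on $q$ and $B$. We may assume that $n$ is large and $d\le n^2$, since otherwise the claim is trivial. Steps 1–3 concern a single coordinate.

We use standard properties of the Fisher information $J$. It is convex in the law and does not increase under convolution. A sum of $j$ independent copies has information at most $J/j$ (Stam, 1959). A shift by $x$ moves a density by at most $|x|\sqrt J$ in $L^1$.

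**Step 1: Smoothness of the sum.** By assumption, the law of $S_k$ is a mixture that gives weight $1/(2B^2)$ to a translate of the density $2B\sin^2(\pi Bx)\mathbf 1_{[0,1/B]}(x)$. This density has finite Fisher information.

For $M\ge n/3$, a binomial tail bound shows that $S_M$ contains at least $cn$ such summands, except with probability $e^{-cn}$. Conditioning on the mixture labels gives
$$J(S_M+\sigma G/\sqrt2)\le C/n+2e^{-cn}/\sigma^2\le C'/n,\qquad\mathrm{TV}(S_N,S_N+\sigma G)\le C\sigma.\tag{8}$$

Let $R=S_N+\sigma G$, with density $p$ and score $\varrho=p'/p$. Split $R$ into two independent blocks as in (8), with scores $\varrho_1,\varrho_2$. Then $(p''/p)(R)=\mathbb E[\varrho_1\varrho_2\mid R]$, so
$$\int\varrho^2p\le C/n,\qquad\int(p'')^2/p\le C/n^2.\tag{9}$$
The same bounds hold for $S_{N-1}+\sigma G$.

The Gaussian component makes all moments of $\varrho(R)$ finite. Integration by parts gives $\int\varrho^4p=\frac32\int\varrho^2p''$. By Cauchy–Schwarz and (9), $\int\varrho^4p\le C/n^2$.

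**Step 2: The score is nearly linear.** Let $v=N+\sigma^2$ and $e=\varrho(R)+R/v$, so that $\mathbb Ee=\mathbb E[Re]=0$. For a test function with $\|h\|\le1$, put $F(x)=\mathbb Eh(x+S_{N-1}+\sigma G)$. By (9), $\|F'\|\le Cn^{-1/2}$ and $\|F''\|\le C/n$. Hence
$$|F'(x)-F'(0)|\le Cn^{-(1+r)/2}|x|^r.$$
By exchangeability, and since $2+r\le q$,
$$\begin{aligned}\mathbb E[e\,h(R)]&=\mathbb E[XF(X)-F'(X)]+O(\sigma)\\&=\mathbb E\big[X(F(X)-F(0)-XF'(0))\big]-\mathbb E[F'(X)-F'(0)]+O(\sigma)\\&=O(n^{-(1+r)/2}).\end{aligned}$$
So $\|e\|_1\le Cn^{-(1+r)/2}$. Hölder's inequality gives
$$\|e\|_2^2=\mathbb E[\varrho(R)e]\le\|\varrho(R)\|_4\,\|e\|_1^{1/2}\,\|e\|_2^{1/2},$$
and therefore
$$\|e\|_2\le Cn^{-1/2-r/6}.\tag{10}$$

**Step 3: Adding one sample.** Let $f=\sqrt p$. Then $f'=f\varrho/2$ and $f''=f\,(p''/(2p)-\varrho^2/4)$. By Step 1, $\|f'\|_2\le Cn^{-1/2}$ and $\|f''\|_2\le C/n$. The remainder $g_x=f(\cdot-x)-f+xf'$ thus satisfies
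$$\|g_x\|_2^2\le C\min(x^2/n,\,x^4/n^2)\le C|x|^qn^{-q/2}.$$
The density of $R+X$ is $\tilde p(y)=\mathbb Ef(y-X)^2$. The triangle inequality in $L^2(X)$ gives
$$\big|\sqrt{\tilde p}-\sqrt{f^2+f'^2}\big|\le(\mathbb Eg_X^2)^{1/2}.$$
Also $0\le\sqrt{f^2+f'^2}-f\le f\varrho^2/8$. Hence
$$\big\|\sqrt{\tilde p}-\sqrt p\big\|_2^2\le Cn^{-q/2}.\tag{11}$$

**Step 4: Applying the criterion.** Return to $\mathbb R^d$, with $R=S_N+\sigma G$. Take $Y_t=R+tz$, $T(y)=\langle z,y\rangle/n$ and $m=m_n^\star$.

TV and squared Hellinger distance are subadditive over products, and TV is at most the $L^2$ distance between root densities. So (8) and (11) give (i) with $\delta=C\sqrt{d/n^{q/2}}$. If $z=0$, then $Y_0=Y_1$, and the argument of Case 2 in B.5 finishes the proof.

Otherwise, integration by parts gives
$$\mathbb E\langle z,\nabla h(Y_t)\rangle-\mathbb E[(T(Y_t)-tm)h(Y_t)]=\mathbb E\Big[\Big(\big(\tfrac1v-\tfrac1n\big)\langle z,R\rangle-\sum_jz_je_j\Big)h(Y_t)\Big].$$
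The $e_j$ are independent and centred. By (10), the right side is at most $C\sqrt m\,n^{-r/6}\|h\|$ in absolute value. This is (ii).

Taking $h=\phi((T-tm)/\sqrt m)$, with $\phi$ as in (F2), gives $|\mathbb E[\phi'(W_t)-W_t\phi(W_t)]|\le Cn^{-r/6}$. So (iii) holds, and Lemma B.1 completes the proof. ∎
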